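# Relationship between Maximum Principle and Dynamic Programming for Stochastic Recursive Optimal Control Problems with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic recursive optimal control with a closed convex control domain and a controlled, possibly degenerate diffusion. The data are continuous, Lipschitz in the state and control variables, and of linear growth uniformly in the control. Neither the data nor the value function are assumed differentiable. For every optimal control we construct adjoint processes $(p,q,k)$ that satisfy the local maximum condition and such that, at each time $s$, the ratio $p(s-)/q(s)$ lies almost surely in the Michel–Penot gradient of the value function. In general the adjoint equation is posed on an enlarged probability space, where the Brownian motion is split into finitely many orthogonal parts. An example shows that this splitting cannot be avoided. It is unnecessary when the drift and diffusion are differentiable along the optimal trajectory. We apply the result to portfolio choice under ambiguity.

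## 1. Introduction

Recursive utilities, introduced by Duffie and Epstein [1], are solutions of backward stochastic differential equations (BSDEs) in the sense of Pardoux and Peng [2]; see El Karoui et al. [3]. Several standard generators are Lipschitz but not differentiable. One example is the ambiguity generator of Chen and Epstein [4], whose kink can contain the whole optimal trajectory.

For the optimization of such utilities, Peng [5] proved a maximum principle when the control domain is convex and the data are continuously differentiable. The dynamic programming approach needs only Lipschitz data (Peng [6], Buckdahn and Li [7]).

Shi and Yu [8, Theorem 5] connected the two approaches. For continuously differentiable data and a value function $V$ with three continuous space derivatives, among other smoothness conditions, they proved that along an optimal trajectory
$$p=qV_x,\qquad k=q\,[V_{xx}\sigma+V_xf_z^\top].\tag{1}$$
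Following the viscosity method of Yong and Zhou [9], Nie, Shi and Wu removed the smoothness of $V$. They placed $p/q$ in the first-order superjet of $V$ [10], and obtained second-order inclusions for twice differentiable data [11]. Hu, Ji and Xue [12] treated fully coupled systems, and Dong and Shi [13] risk-sensitive costs. All these papers keep the differentiability of the data.

For deterministic problems with Lipschitz data, Clarke and Vinter [14] showed that some adjoint arc satisfies the maximum principle and lies in the Clarke gradient of $V$. Stochastic maximum principles with nonsmooth coefficients are due to Bahlali, Djehiche and Mezerdi [15] and Hafayed [16], both on extensions of the probability space. Menoukeu-Pamen and Tangpi [17] allow measurable drifts, and Li and Zheng [18] allow nonsmoothness in the control. These works concern nonrecursive costs. We know of no earlier result that covers a Lipschitz controlled diffusion together with a Lipschitz generator.

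In this paper we remove both smoothness assumptions of [8]. We use the Michel–Penot gradient [19] and a vector analogue of it. These sets are contained in Clarke's and reduce to a point wherever the function is differentiable, so the first identity in (1) holds wherever it makes sense.

Several ideas in the proof are borrowed. Extra controls priced by the value function come from [14]. Mollification combined with Ekeland's principle [20] is used in [15–17]. Multiplier rules with Michel–Penot gradients go back to Ioffe [21]. The compactness argument and the splitting of the noise come from relaxed control theory [22, 23]; here we relax the linearization and keep the control fixed.

Section 2 contains the setting and preliminary lemmas. Section 3 proves the main theorem, gives two cases where no splitting is needed, and gives a counterexample to the unsplit statement. Section 4 treats a portfolio problem, and Section 5 concludes.

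*Notations.* We write $\langle\cdot,\cdot\rangle$ for the Euclidean product, $\top$ for transposition, $\sigma^{(j)}$ for the $j$th column of $\sigma$, and $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm. For processes, "a.e." refers to $ds\otimes d\mathbb P$. The constant $C$ may change from line to line.

## 2. Problem Statement and Preliminaries

Fix $(t,x)\in[0,T)\times\mathbb R^n$. Let $W$ be a $d$-dimensional Brownian motion with $W(t)=0$ and augmented filtration $(\mathcal F_s)$. Let $U\subset\mathbb R^m$ be nonempty, closed and convex. For a progressive $U$-valued control $u$, consider
$$\begin{aligned}dX&=b(s,X,u)\,ds+\sigma(s,X,u)\,dW,&X(t)&=x,\\-dY&=f(s,X,Y,Z,u)\,ds-\langle Z,dW\rangle,&Y(T)&=\phi(X(T)).\end{aligned}\tag{2}$$
The coefficients are deterministic and defined for all $u\in\mathbb R^m$. We assume the following throughout.

**(H1)** $b,\sigma$ are continuous, Lipschitz in $(x,u)$ uniformly in $s$, and $|b|+|\sigma|\le C(1+|x|)$ for $u\in U$.

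**(H2)** $f$ is continuous and Lipschitz in $(x,y,z,u)$ uniformly in $s$, $\phi$ is Lipschitz, and $|f(s,x,0,0,u)|\le C(1+|x|)$ for $u\in U$.

**Problem (RSOCP).** Minimize $J(t,x;u)=-Y(t)$.

Let $V(t,x)$ be the infimum and put $w=-V$. The generalized Hamiltonian is
$$G(s,x,y,p,A,u)=\tfrac12\operatorname{tr}(\sigma^\top A\sigma)+\langle p,b\rangle+f(s,x,y,\sigma^\top p,u).$$

**Lemma 1** ([6, 7]). *Consider (2) with a compact metric control set, a Lipschitz terminal function, and continuous coefficients that are uniformly Lipschitz in $(x,y,z)$. Then $w_0(s,x)=\sup_uY^{s,x;u}(s)$ is deterministic, Lipschitz in $x$ and locally $\frac12$-Hölder in $s$, with constants determined by the Lipschitz and growth constants. It is a viscosity solution of*
$$\partial_sw_0+\sup_uG(s,x,w_0,Dw_0,D^2w_0,u)=0,$$
*and it lies below every continuous viscosity supersolution of linear growth with the same terminal values. Moreover $Y^{r,\xi;u}(r)\le w_0(r,\xi)$ for every $\xi\in L^2(\mathcal F_r)$ and every control.*

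Apply this to the intersections of $U$ with increasing balls. By truncation of controls and dominated convergence, the corresponding functions increase to $w$. By equicontinuity they converge locally uniformly. Hence $w$ is continuous and Lipschitz in $x$, with a constant that we call $L$. By stability of viscosity solutions,
$$\psi_s+G(s,x,w,\psi_x,\psi_{xx},u)\le0\quad\text{for all }u\in U\tag{3}$$
whenever $\psi$ is smooth and $w-\psi$ has a local minimum at $(s,x)$ with $s<T$.

We next add controls that cannot improve the value. For $\ell\in\mathbb N$ let $\chi_\ell(x,u)=\min\{1,(\ell-|x|-|u|)^+\}$. Let $\tau_\ell$ truncate a real number at the levels
$$\pm\big(1+L\sup\{|\sigma(s,x,u)|:s\in[0,T],\ |x|+|u|\le\ell\}\big).$$
An *auxiliary field* is a pair $(\beta,\gamma)$ of one of two forms.

* **(A)** $(\beta,\gamma)=\pm\chi_\ell\cdot\big(\sigma^{(j)}(s,x,u),\,-\tau_\ell(z_j)\big)$, where $1\le j\le d$.
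* **(B)** $(\beta,\gamma)=\chi_\ell\cdot\big(b(s,x,v)-b(s,x,u),\ f(s,x,y,z,v)-f(s,x,y,z,u)\big)$, where $v\in U$. This form is allowed only if $\sigma$ does not depend on $u$.

These fields are continuous, bounded and Lipschitz in $(x,y,z,u)$. Given $n_1$ of them, the *enlarged system* is (2) with coefficients $b+\sum\alpha_j\beta_j$, $\sigma$, $f+\sum\alpha_j\gamma_j$ and control $(u,\alpha)\in U\times[0,1/n_1]^{n_1}$.

**Lemma 2.** *Let $(X,Y,Z)$ solve the enlarged system on $[r,r']$, with arbitrary $X(r)\in L^2(\mathcal F_r)$ and $Y(r')\in L^2(\mathcal F_{r'})$. Then*
$$\big\|\big(Y(r)-w(r,X(r))\big)^+\big\|_{3/2}\le C\big\|\big(Y(r')-w(r',X(r'))\big)^+\big\|_{3/2}.$$

*Proof.* At a point as in (3) we have $|\psi_x|\le L$. There a field of type (A) adds zero to $G$, and a field of type (B) adds $\alpha_j\chi_\ell\,(G(\cdot,v)-G(\cdot,u))$. So the enlarged Hamiltonian is a convex combination of values of $G$, and $w$ is a supersolution for the enlarged system.

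Suppose first that $Y(r')=w(r',X(r'))$. Lemma 1 with horizon $r'$ gives $Y(r)\le w(r,X(r))$ for bounded $u$, and then for all $u$ by truncation.

Changing the terminal value by $\Delta$ changes $Y(r)$ by $\mathbb E[\mathcal E\Delta\mid\mathcal F_r]$, where $\mathcal E>0$ is the exponential obtained by linearizing the generator. Since $\mathbb E[\mathcal E^3\mid\mathcal F_r]\le C$, Hölder's inequality finishes the proof. ∎

Now let $F$ be a Lipschitz map between Euclidean spaces. A *tangent map* of $F$ at $\theta$ is a locally uniform limit $S$ of
$$S_\varepsilon(y)=\frac{F(\theta+\varepsilon y)-F(\theta)}{\varepsilon}$$
along a sequence $\varepsilon\downarrow0$. Define $\partial^\diamond F(\theta)$ as the closed convex hull of the essential ranges of $DS$, over all tangent maps $S$. Write $F^\varepsilon(\theta)=\int F(\theta-\varepsilon v)\varrho(v)\,dv$, where $\varrho$ is a smooth probability density supported in the unit ball.

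**Lemma 3.**

(a) *$\partial^\diamond F(\theta)$ is nonempty, compact and contained in the Clarke Jacobian. It equals $\{DF(\theta)\}$ if $F$ is differentiable at $\theta$.*

(b) *For every $K'$, $\ \sup_{|y|\le K'}\operatorname{dist}\big(DF^\varepsilon(\theta+\varepsilon y),\partial^\diamond F(\theta)\big)\to0$ as $\varepsilon\downarrow0$.*

(c) *$\partial^\diamond F(\theta)$ is Borel measurable in $\theta$, jointly with any parameter on which $F$ depends continuously.*

(d) *For scalar $F$ it is the Michel–Penot gradient. That is, its support function is*
$$F^\diamond(\theta;e)=\sup_y\limsup_{\varepsilon\downarrow0}\,[S_\varepsilon(y+e)-S_\varepsilon(y)].$$
*Moreover, for every $K'$,*
$$\sup_{|y|\le K',\ 0\le a\le K'}\big[S_\varepsilon(y+ae)-S_\varepsilon(y)-aF^\diamond(\theta;e)\big]^+\to0.\tag{4}$$

*Proof.* By the Arzelà–Ascoli theorem, every sequence $\varepsilon\downarrow0$ has a subsequence along which $S_\varepsilon$ converges to a tangent map $S$. Then $DS_\varepsilon\to DS$ weakly-star, which gives (a).

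Along the same subsequence, $DF^\varepsilon(\theta+\varepsilon y)=D(S_\varepsilon*\varrho)(y)$ converges locally uniformly to $(DS*\varrho)(y)\in\partial^\diamond F(\theta)$. This gives (b).

If $S$ is a tangent map, so is $S(h\,\cdot)/h$ for $h>0$. Letting $h\downarrow0$ at Lebesgue points of $DS$ shows that the support function of $\partial^\diamond F(\theta)$ in a direction $E$ equals $\sup_y\limsup_\varepsilon\langle E,DF^\varepsilon(\theta+\varepsilon y)\rangle$. Rational $y$ and $\varepsilon$ suffice, so (c) follows.

For scalar $F$,
$$\operatorname{ess\,sup}\langle DS,e\rangle=\sup_{y,\,h>0}\frac{S(y+he)-S(y)}h.$$
The same scale invariance gives the formula in (d). Then (4) follows by passing to subsequences. ∎

Fix an optimal control $\bar u$, and let $\bar\Theta=(\bar X,\bar Y,\bar Z,\bar u)$ and $\bar\sigma(s)=\sigma(s,\bar X(s),\bar u(s))$. Regard $\Psi=(b,\sigma,f)$ as a function of $\theta=(x,y,z,u)$ and put
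$$\mathcal D(s)=\partial^\diamond_\theta\Psi(s,\bar\Theta(s)).$$
An element $D$ has blocks $b_x,b_u,\sigma_x,\sigma_u,f_x,f_y,f_z,f_u$. The derivatives of the Hamiltonian $H=\langle p,b\rangle+\operatorname{tr}(\sigma^\top k)-qf$ associated with $D$ are defined by
$$\langle H_x,\xi\rangle+\langle H_u,\eta\rangle=\langle p,b_x\xi+b_u\eta\rangle+\operatorname{tr}[(\sigma_x\xi+\sigma_u\eta)^\top k]-q\big(\langle f_x,\xi\rangle+\langle f_u,\eta\rangle\big).$$

**Definition 4.** A *split linearization* consists of the following objects, on a space with a filtration $(\hat{\mathcal F}_s)$ satisfying the usual conditions.

1. Progressive weights $\lambda_1,\dots,\lambda_N\ge0$ with sum $1$.
2. Mutually orthogonal continuous $\mathbb R^d$-valued martingales $W^i$ starting at $0$, with $d\langle W^i\rangle=\lambda_iI\,ds$. Their sum $W$ is a Brownian motion, and $\bar\Theta$ is realized as the given functional of $W$.
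3. Progressive processes $D^i(s)\in\mathcal D(s)$ and an $\hat{\mathcal F}_T$-measurable $\Phi\in\partial^\diamond\phi(\bar X(T))$.

It is *ordinary* if $N=1$ and $\hat{\mathcal F}_s=\mathcal F_s$.

The associated adjoint equation is
$$\begin{aligned}dq&=q\sum_i\big(\lambda_if_y^i\,ds+\langle f_z^i,dW^i\rangle\big),&q(t)&=1,\\-dp&=\sum_i\big(\lambda_iH_x^i\,ds-k^i\,dW^i\big)-dM,&p(T)&=-q(T)\Phi.\end{aligned}\tag{5}$$
Here $H_x^i,H_u^i$ are formed from $(D^i,p,q,k^i)$, and $M$ is a square-integrable martingale orthogonal to all $W^i$, with $M(t)=0$.

The process $q$ is positive and has moments of all orders. The backward equation has a unique square-integrable solution, with $p$ càdlàg and $k^i$ determined where $\lambda_i>0$. This follows from the usual contraction argument with the Kunita–Watanabe decomposition; compare [3, Section 5]. We set $p(t-)=\mathbb Ep(t)$ and take $\hat{\mathcal F}_{t-}$ trivial.

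For an ordinary linearization, $M=0$ and $p$ is continuous. If the data are also differentiable, (5) is the adjoint equation of [5, 8].

A *variation* is a triple $\zeta=(\eta,\mu,\nu)$. Here $\eta$ is a bounded progressive $\mathbb R^m$-valued process, and $\mu,\nu$ are random measures on $[t,T]$ with values in $\mathbb R^n$ and $\mathbb R$. Each measure consists of a bounded progressive density and finitely many bounded adapted atoms at fixed times. Let $\|\zeta\|$ be the sum of the $L^2$ norms of $\eta$, the densities and the atoms. Define
$$d\xi=\sum_i\big[\lambda_i(b_x^i\xi+b_u^i\eta)\,ds+(\sigma_x^i\xi+\sigma_u^i\eta)\,dW^i\big]+d\mu,\qquad\xi(t-)=0,\tag{6}$$
$$\Xi(\zeta)=-q(T)\langle\Phi,\xi(T)\rangle-\int_t^Tq\sum_i\lambda_i\big(\langle f_x^i,\xi\rangle+\langle f_u^i,\eta\rangle\big)ds-\int_{[t,T]}q\,d\nu.\tag{7}$$
On the original space with $N=1$, these formulas make sense for any bounded progressive $D$ and bounded $\Phi$. In that case we write $\Lambda(D,\Phi;\zeta)=\mathbb E\,\Xi(\zeta)$.

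**Lemma 5.**

(a) *$\mathbb E|\Xi(\zeta)|\le C\|\zeta\|$, where $C$ depends only on $T$, the dimensions and the bounds of $D^i,\Phi$.*

(b) *If $\zeta$ vanishes before time $r$, then*
$$\mathbb E[\Xi(\zeta)\mid\hat{\mathcal F}_r]=\mathbb E\Big[\int_r^T\sum_i\lambda_i\langle H_u^i,\eta\rangle\,ds+\int_{[r,T]}\big(\langle p,d\mu\rangle-q\,d\nu\big)\,\Big|\,\hat{\mathcal F}_r\Big].\tag{8}$$

(c) *Let $(D_j,\Phi_j)$ and $(D_j',\Phi_j')$ be uniformly bounded, with differences tending to zero in measure. Then $\Lambda(D_j,\Phi_j;\zeta)-\Lambda(D_j',\Phi_j';\zeta)\to0$, uniformly over variations with a given bound and given atom times.*

*Proof.* Part (a) follows from $\mathbb E\sup|\xi|^2\le C\|\zeta\|^2$ and the moment bounds for $q$. Part (b) is Itô's formula for $\langle p,\xi\rangle$. In (c), the processes $q$ and $\xi$ have uniformly bounded moments of all orders. Their differences solve linear equations whose forcing terms tend to zero in $L^4$, and Hölder's inequality gives the claim. ∎

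## 3. Relationship between Maximum Principle and Dynamic Programming

**Theorem 6.** *Let (H1)–(H2) hold, let $U$ be closed and convex, and let $\bar u$ be optimal for Problem (RSOCP). There is a split linearization, with $N$ depending only on $n,d,m$, whose adjoint processes have the following properties.*

(i) *The maximum condition holds:*
$$\Big\langle\sum_i\lambda_iH_u^i,\ u-\bar u\Big\rangle\ge0\quad\text{for all }u\in U,\quad\text{a.e.}\tag{9}$$

(ii) *For every $s\in[t,T]$,*
$$p(s-)\in q(s)\,\partial_x^\diamond V(s,\bar X(s))\quad\text{a.s.}\tag{10}$$
*In particular, $p(s-)=q(s)V_x(s,\bar X(s))$ a.s. on the event that $V(s,\cdot)$ is differentiable at $\bar X(s)$. Moreover,*
$$\bar Z=-\bar\sigma^\top p/q\quad\text{a.e.}\tag{11}$$

(iii) *If $\sigma$ does not depend on $u$, then a.e., for every symmetric matrix $A$,*
$$G(s,\bar X,\bar Y,-p/q,A,\bar u)=\max_{u\in U}G(s,\bar X,\bar Y,-p/q,A,u).$$

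(iv) *Suppose that $V(s,\cdot)$ is differentiable at $\bar X(s)$ a.e. Then $M=0$, and $\pi=p/q$ is an $(\mathcal F_s)$-adapted Itô process. If $\int\kappa\,dW$ is its martingale part, then*
$$k^i=q\,[\kappa+\pi(f_z^i)^\top]\quad\text{a.e. on }\{\lambda_i>0\}.\tag{12}$$
*If $V_x$ and $V_{xx}$ exist and are continuous on $[t,T)\times\mathbb R^n$, then $\kappa=V_{xx}(s,\bar X)\bar\sigma$.*

*Proof.* We use three kinds of *elementary variations starting at time $r$*. Components that are not mentioned are zero.

* **(E1)** $\eta=1_{[r,r']}\,(v-\bar u)/(1+|v-\bar u|)$, where $v\in U$.
* **(E2)** $(d\mu,d\nu)=1_{[r,r']}\,(\beta,\gamma)(s,\bar\Theta(s))\,ds$, where $(\beta,\gamma)$ is an auxiliary field.
* **(E3)** $(\mu,\nu)=-(e,c)\,\delta_r$, where $e\in\mathbb R^n$ and $c=V^\diamond(r,\bar X(r);e)$.

*Step 1: approximate multipliers.* We claim that for any finite family of elementary variations and any $\delta>0$, there is an ordinary linearization such that
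$$\mathbb E[g\,\Xi(\zeta)]\ge-\delta\tag{13}$$
for every $\zeta$ in the family and every $\mathcal F_r$-measurable $g$ with values in $[0,1]$. Here $r$ is the starting time of $\zeta$.

Form the enlarged system from the auxiliary fields in the family. List the variations of type (E3) as $(r_l,e_l,c_l)$, with $r_1\le r_2\le\cdots$. For each of them add an $\mathcal F_{r_l}$-measurable control $a_l\in[0,1]$. At time $r_l$ it makes $X$ jump by $-a_le_l$ and $Y$ jump by $a_lc_l$. Simultaneous jumps are made in the order of their indices. The initial state is $X(t-)=x$, and the cost is $J^0(u,\alpha,a)=-Y(t-)$.

Let $\mathcal A$ be the convex set of such controls with $|u-\bar u|\le1$. It is complete for the $L^2$ distance. Fix $K\ge1$, and let $\mathcal A_\varepsilon$ be the closed ball in $\mathcal A$ of radius $K\varepsilon$ about $(\bar u,0,0)$. We first show that for small $\varepsilon$,
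$$J^0\ge V(t,x)-\varepsilon\quad\text{on }\mathcal A_\varepsilon.\tag{14}$$

Let $X_l$ be the state just after the $l$th jump, and put
$$\Delta_l=\big[V(r_l,X_l+a_le_l)-V(r_l,X_l)-a_lc_l\big]^+.$$
The quantity $(Y-w(s,X))^+$ vanishes at $T$. Going backward across the $l$th jump, it increases by at most $\Delta_l$. Applying Lemma 2 between jumps gives
$$J^0\ge V(t,x)-C\sum_l\|\Delta_l\|_{3/2}.$$

On $\mathcal A_\varepsilon$ we have $\|X_l-\bar X(r_l)\|_2+\|a_l\|_2\le CK\varepsilon$. So the event $\{|X_l-\bar X(r_l)|+a_l>K'\varepsilon\}$ has probability at most $C(K/K')^2$. Off this event, (4) gives $\Delta_l\le\varepsilon h_\varepsilon$, where $h_\varepsilon$ does not depend on the control and tends to zero boundedly. Since always $\Delta_l\le Ca_l$, Hölder's inequality yields
$$\|\Delta_l\|_{3/2}\le\varepsilon\|h_\varepsilon\|_{3/2}+CK\varepsilon\,(K/K')^{1/3}.$$
Choosing $K'$ large and then $\varepsilon$ small proves (14).

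Mollify $\Psi$, $\phi$ and the auxiliary fields in $\theta$ at scale $\varepsilon$, and call the resulting cost $J^\varepsilon$. It is continuous on $\mathcal A$, and $|J^\varepsilon-J^0|\le C_0\varepsilon$ there, with $C_0$ independent of $K$. Since $J^0(\bar u,0,0)=V(t,x)$, the centre of $\mathcal A_\varepsilon$ minimizes $J^\varepsilon$ on $\mathcal A_\varepsilon$ up to $(2C_0+1)\varepsilon$.

Ekeland's principle gives a point $v^\varepsilon=(u^\varepsilon,\alpha^\varepsilon,a^\varepsilon)$, within $K\varepsilon/2$ of the centre, that minimizes
$$J^\varepsilon+\frac{2(2C_0+1)}{K}\operatorname{dist}(\cdot,v^\varepsilon)$$
on $\mathcal A_\varepsilon$. The radius constraint is inactive at $v^\varepsilon$, and $\mathcal A$ is convex and bounded. Hence
$$\liminf_{h\downarrow0}\frac{J^\varepsilon(v^\varepsilon+h(v-v^\varepsilon))-J^\varepsilon(v^\varepsilon)}h\ge-\frac CK\qquad\text{for all }v=(u,\alpha,a)\in\mathcal A,\tag{15}$$
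with $C$ independent of $K$ and $\varepsilon$.

Let $\Theta^\varepsilon=(X^\varepsilon,Y^\varepsilon,Z^\varepsilon,u^\varepsilon)$ be the mollified trajectory of $v^\varepsilon$. Let $\tilde D^\varepsilon$ be the $\theta$-Jacobian of the mollified enlarged coefficients along it, and let $\tilde\Phi^\varepsilon=D\phi^\varepsilon(X^\varepsilon(T))$.

The difference of the two trajectories in (15) solves a linear system whose coefficients are Jacobians averaged over segments. These converge in measure as $h\downarrow0$. By the explicit formula for linear BSDEs and Lemma 5(a),(c), the quotient in (15) converges to $\Lambda(\tilde D^\varepsilon,\tilde\Phi^\varepsilon;\zeta^\varepsilon)$, where $\zeta^\varepsilon$ has components
$$\eta=u-u^\varepsilon,\qquad(d\mu,d\nu)=\sum_j(\alpha_j-\alpha_j^\varepsilon)(\beta_j^\varepsilon,\gamma_j^\varepsilon)(s,\Theta^\varepsilon)\,ds-\sum_l(a_l-a_l^\varepsilon)(e_l,c_l)\,\delta_{r_l}.$$

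Standard estimates bound $\Theta^\varepsilon-\bar\Theta$ and $X^\varepsilon(T)-\bar X(T)$ by $CK\varepsilon$ in $L^2$. Thus these differences, divided by $\varepsilon$, are bounded in measure. Also $\tilde D^\varepsilon=D\Psi^\varepsilon(s,\Theta^\varepsilon)+O(|\alpha^\varepsilon|)$.

Let $D^\varepsilon$ and $\Phi^\varepsilon$ be the projections of $\tilde D^\varepsilon$ and $\tilde\Phi^\varepsilon$ onto $\mathcal D(s)$ and $\partial^\diamond\phi(\bar X(T))$. They form an ordinary linearization. By Lemma 3(b), $D^\varepsilon-\tilde D^\varepsilon\to0$ and $\Phi^\varepsilon-\tilde\Phi^\varepsilon\to0$ in measure.

Given $\zeta$ and $g$, choose $v$ by changing one component of $(\bar u,0,0)$:

* $u=\bar u+g\eta$ for (E1);
* $\alpha_j=g1_{[r,r']}/n_1$ for (E2);
* $a_l=g$ for (E3).

Then $\zeta^\varepsilon$ converges in norm to $g\zeta$, or to $g\zeta/n_1$ for (E2), uniformly in $g$. Since $\Xi(g\zeta)=g\,\Xi(\zeta)$, Lemma 5 and (15) give
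$$\mathbb E[g\,\Xi(\zeta)]\ge-C/K-o(1)$$
for the linearization $(D^\varepsilon,\Phi^\varepsilon)$, uniformly in $g$. Taking $K$ large and then $\varepsilon$ small proves (13).

*Step 2: a compact set of laws.* For a Jacobian $D$, let $\mathsf c(D)$ be the matrix of the linear map
$$\mathbb R^d\ni h\mapsto\Big(h,\ \sum_jh_j\sigma_x^{(j)},\ \sum_jh_j\sigma_u^{(j)},\ \langle f_z,h\rangle\Big),$$
and let $\Gamma(D)=(D,\mathsf c(D)\mathsf c(D)^\top)$. To a split linearization attach the process $R=(R^1,R^2)$ given by
$$R^1=\sum_i\int_t^\cdot\mathsf c(D^i)\,dW^i,\qquad R^2=\sum_i\int_t^\cdot\lambda_i\Gamma(D^i)\,ds.\tag{16}$$
The first block of $R^1$ is $W$. Equation (6) and the equation for $q$ are linear equations driven by $R$. So for a variation adapted to $W$, the variable $\Xi(\zeta)$ is a function of $(R,\Phi)$.

Let $\mathcal P$ be the weak closure of the laws of $(R,\Phi)$ over all ordinary linearizations. It is compact because the coefficients are bounded. We show that every $Q\in\mathcal P$ gives a split linearization.

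By uniform moment bounds, $R^1$ is a $Q$-martingale in the filtration of $R$, and its bracket is the second block of $R^2$. Hence $W$ is a Brownian motion in this filtration. For rational $r<r'$ and rational directions $E$, every ordinary linearization satisfies
$$\langle E,R^2(r')-R^2(r)\rangle\le\int_r^{r'}\max_{D\in\mathcal D(s)}\langle E,\Gamma(D)\rangle\,ds.$$
The left side is continuous in $R$. The right side is a Borel function of $W$, whose law is fixed. By Lusin's theorem and the portmanteau theorem, the inequality also holds $Q$-a.s. Thus $dR^2/ds\in\operatorname{co}\Gamma(\mathcal D(s))$ a.e. In the same way, $\Phi\in\partial^\diamond\phi(\bar X(T))$.

Carathéodory's theorem and measurable selection [24, Chapter 14] give progressive $\lambda_i$ and $D^i\in\mathcal D(s)$ with $dR^2/ds=\sum_{i=1}^N\lambda_i\Gamma(D^i)$. Here $N$ depends only on the dimensions.

Put $\Sigma=[\sqrt{\lambda_1}\,\mathsf c(D^1),\dots,\sqrt{\lambda_N}\,\mathsf c(D^N)]$, and let $\Sigma^\dagger$ be its pseudoinverse. Adjoin an $Nd$-dimensional Brownian motion $B'$ independent of $(R,\Phi)$, and let $(\hat{\mathcal F}_s)$ be the augmented filtration of $(R,B')$. By Lévy's theorem,
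$$(B^1,\dots,B^N)=\int\Sigma^\dagger\,dR^1+\int(I-\Sigma^\dagger\Sigma)\,dB'$$
is a Brownian motion. Then (16) holds with $W^i=\int\sqrt{\lambda_i}\,dB^i$.

Finally replace $\Phi$ by $\mathbb E[\Phi\mid R]$. This keeps $\Phi$ in the convex set $\partial^\diamond\phi(\bar X(T))$ and does not change $\mathbb E[\Xi(\zeta)\mid R]$. We have obtained a split linearization, and $\hat{\mathcal F}_T=\hat{\mathcal F}_{T-}$.

*Step 3: exact multipliers.* A *test* is an elementary variation $\zeta$ starting at $r$, together with a continuous function $g$ of $R|_{[t,r]}$ with values in $[0,1]$. We show that
$$Q\mapsto\mathbb E^Q[g\,\Xi(\zeta)]\tag{17}$$
is continuous on $\mathcal P$.

By Lemma 5(a), it suffices to treat a variation whose densities and $\eta$ are step processes, with values and atoms given by bounded continuous functions of the past of $W$. Take a grid of mesh $h$ that contains its steps and atom times. Replace $q$, $\xi$ and the integrals in (7) by their Euler approximations on this grid.

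The result is a continuous function $\Xi_h$ of $(R,\Phi)$, with second moments bounded uniformly on $\mathcal P$. Since the coefficients in (16) are uniformly bounded, the Burkholder–Davis–Gundy and Gronwall inequalities give
$$\sup_{Q\in\mathcal P}\mathbb E^Q|\Xi-\Xi_h|\le C\sqrt h.$$
So (17) is a uniform limit of continuous functions.

By Step 1, the closed sets $\{Q\in\mathcal P:\mathbb E^Q[g\,\Xi(\zeta)]\ge-\delta\}$, indexed by all tests and all $\delta>0$, have the finite intersection property. Choose $Q$ in their intersection and take its split linearization.

Up to null sets, $\hat{\mathcal F}_{r-}$ is generated by $(R,B')|_{[t,r]}$, and $B'$ is independent of $(R,\Phi)$. Therefore
$$\mathbb E[\Xi(\zeta)\mid\hat{\mathcal F}_{r-}]\ge0\tag{18}$$
for every $r$ and every elementary variation starting at $r$.

*Step 4: proof of (i)–(iii).* We have $\mathbb E[p(r)\mid\hat{\mathcal F}_{r-}]=p(r-)$. For (E3), relations (8) and (18) therefore give
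$$\langle p(r-),e\rangle\le q(r)V^\diamond(r,\bar X(r);e)\quad\text{a.s.}$$
Taking rational $e$ proves (10). In particular $|p/q|\le L$.

For (E1) and (E2), the same relations give $\mathbb E[1_A\int_r^{r'}h\,ds]\ge0$ for all $A\in\hat{\mathcal F}_{r-}$, where respectively
$$h=\frac{\sum_i\lambda_i\langle H_u^i,v-\bar u\rangle}{1+|v-\bar u|}\qquad\text{and}\qquad h=\langle p,\beta(s,\bar\Theta)\rangle-q\,\gamma(s,\bar\Theta).$$
The sets $A\times(r,r']$ form a semiring that generates the predictable $\sigma$-field, so $h\ge0$ a.e. A countable dense set of $v$ gives (9).

Fields of type (A), taken with both signs, give
$$\tau_\ell(\bar Z_j)=-\langle\bar\sigma^{(j)},p/q\rangle\quad\text{where }|\bar X|+|\bar u|<\ell.$$
The right side lies strictly between the truncation levels, so (11) follows. Fields of type (B), combined with (11), give (iii).

*Step 5: proof of (iv).* By (10), $\pi(s)=V_x(s,\bar X(s))$ a.s. for a.e. $s$. Right continuity makes $\pi$ adapted to $(\mathcal F_s)$ on $[t,T)$. Also $\pi(T)=\pi(T-)$, because $\hat{\mathcal F}_T=\hat{\mathcal F}_{T-}$.

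By (5), $\pi$ is an $(\hat{\mathcal F}_s)$-semimartingale with absolutely continuous drift, and it is bounded. By Stricker's theorem [25, Chapter II] it is a special $(\mathcal F_s)$-semimartingale, so its local martingale part in that filtration has the form $\int\kappa\,dW$. Since $W$ is an $(\hat{\mathcal F}_s)$-Brownian motion, the two canonical decompositions coincide. The product rule for $p=q\pi$ now gives $M=0$ and (12).

Suppose that $V_x$ and $V_{xx}$ are continuous. We identify $\kappa$ by a covariation argument, as in [26]. On an interval $[s,s']$ of a partition of $[t,T']$, where $T'<T$, write
$$\Delta\pi=\big[V_x(s',\bar X(s'))-V_x(s',\bar X(s))\big]+\big[V_x(s',\bar X(s))-V_x(s,\bar X(s))\big].$$
The first bracket is $(V_{xx}(s,\bar X(s))+o(1))\Delta\bar X$. The second is $\mathcal F_s$-measurable and a.s. tends uniformly to zero with the mesh, so its stochastic integral against $W$ tends to zero in probability. Hence
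$$\sum\Delta\pi\,\Delta W^\top\to\int_t^{T'}V_{xx}\bar\sigma\,ds.$$
The same sums converge to $\int_t^{T'}\kappa\,ds$. The proof is complete. ∎

**Corollary 7.** *In Theorem 6 the linearization can be taken ordinary in either of the following cases.*

(a) *$b$ and $\sigma$ are differentiable in $(x,u)$ at $(s,\bar X(s),\bar u(s))$ a.e.*

(b) *$f$ does not depend on $z$, and $V(s,\cdot)$ is differentiable at $\bar X(s)$ a.e.*

By Rademacher's theorem, the condition on $V$ in (b) and in Theorem 6(iv) holds whenever $\bar X(s)$ has a density for a.e. $s$.

*Proof.* Let ${}^o(\cdot)$ denote optional projection onto $(\mathcal F_s)$, and set
$$\tilde q={}^oq,\qquad\tilde p={}^op,\qquad\tilde k={}^o\Big(\sum_i\lambda_ik^i\Big),$$
$$\tilde D=\frac{{}^o\big(q\sum_i\lambda_iD^i\big)}{\tilde q},\qquad\tilde\Phi=\frac{\mathbb E[q(T)\Phi\mid\mathcal F_T]}{\tilde q(T)}.$$
Since $q>0$ and the constraint sets are convex and $(\mathcal F_s)$-adapted, $(\tilde D,\tilde\Phi)$ is an ordinary linearization.

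As $W$ is an $(\hat{\mathcal F}_s)$-Brownian motion, projection commutes with time integration. Testing against stochastic integrals of $W$ shows that $\sum_i\int k^i\,dW^i+M$ projects to $\int\tilde k\,dW$. Likewise, the martingale part of $q$ projects to $\int\tilde q\langle\tilde f_z,dW\rangle$.

In case (a), the $b$ and $\sigma$ blocks of $D^i$ are $(\mathcal F_s)$-adapted and independent of $i$. In case (b), the same is true of $p/q$ and $k^i/q$, by (12). In both cases, $\sum_i\lambda_i(H_x^i,H_u^i)$ therefore projects to the pair $(H_x,H_u)$ formed from $(\tilde D,\tilde p,\tilde q,\tilde k)$.

Thus (5) and (9) hold for the projected processes. Assertions (ii) and (iii) are linear inequalities in $(p,q)$ with $(\mathcal F_s)$-adapted coefficients, so they are preserved. Step 5 then gives (iv). ∎

**Remark 8.** Suppose that all data are differentiable along the optimal trajectory, with no continuity of the derivatives. Then Corollary 7 concerns the unique classical adjoint processes. If $V_x$ and $V_{xx}$ are continuous, it gives both identities in (1), without third derivatives or time derivatives of $V$.

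For continuously differentiable data, the superjet inclusion of [10] is at least as precise as (10). For Lipschitz data that superjet can be empty along the whole optimal trajectory, as Section 4 shows.

**Proposition 9.** *There is a problem satisfying (H1)–(H2), with $V\in C^1$, and an optimal control for which no linearization with $N=1$ satisfies (9), and none satisfies (10). This remains true for any filtration $(\hat{\mathcal F}_s)$, and with Clarke Jacobians in place of $\partial^\diamond$.*

*Proof.* Take $n=3$, $d=1$, and let $U$ be the closed unit disc of $\mathbb R^2$. Write $x=(x',x_3)$. Let $\omega(r)=\log\log(e+1/r)$. Then $|r\omega'(r)|\le1$, and as $r\downarrow0$ we have $r\omega'(r)\to0$ and $\omega(r)\to\infty$. Define
$$\varsigma(s,x')=x_1+x_2\sin\big(s\,\omega(|x'|)\big),\qquad F(s,x',z)=z\sin\big(s\,\omega(|(x',z)|)\big),$$
with value zero at the origin. Both functions are Lipschitz uniformly in $s$. Put
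$$h(s,x')=\int_s^TF\big(r,x',\varsigma(r,x')\big)\,dr.$$

Since $|x'|\le|(x',\varsigma)|\le\sqrt3\,|x'|$, the two frequencies differ by $o(1)$ as $x'\to0$. So the gradient of the integrand is
$$\big(\sin(r\omega(|x'|)),\ \sin^2(r\omega(|x'|))\big)+o(1),$$
uniformly in $r$. It follows that $h\in C^1$, with $h_{x'}(s,0)=-a(s)$, where $a(s)=(0,-(T-s)/2)$.

Choose a bounded concave modulus $\mathsf m$ with $|h_{x'}(s,x')+a(s)|\le\mathsf m(|x'|)$. The function $c(x',u)=|u|\,\mathsf m(|x'|+|u|)$ has gradient bounded a.e. by $3\,\mathsf m(|x'|+|u|)$. Take
$$b=(u,0),\qquad\sigma=(0,0,\varsigma),\qquad f=F+\langle a(s),u\rangle-c(x',u),\qquad\phi=x_3.$$

For any control, $\hat Y=X_3+h(s,X')$ satisfies
$$-d\hat Y=\big[F(s,X',\varsigma)-\langle h_{x'},u\rangle\big]ds-\varsigma\,dW.$$
The bracket is at least $f(s,X',\varsigma,u)$, with equality for $u=0$. By BSDE comparison, $V=-x_3-h$ and $\bar u\equiv0$ is optimal. Starting from $(t,x)=(0,0)$, we get $\bar\Theta\equiv0$.

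Every element of the Clarke Jacobian at the origin has
$$\varsigma_{x'}=(1,\vartheta),\qquad f_z=\vartheta',\qquad f_x=0,\qquad f_y=0,\qquad f_u=a(s),$$
for some $\vartheta,\vartheta'\in[-1,1]$. With $N=1$, equation (5) shows that $q$ is a martingale, $p_3=-q$ and $k_3=-q\vartheta'$. Hence $p'=(p_1,p_2)$ has drift $q\,\vartheta'(1,\vartheta)$.

Each of (9) and (10) forces $p'=qa$, whose drift is $q\,(0,\frac12)$. This requires both $\vartheta'=0$ and $\vartheta'\vartheta=\frac12$, which is impossible. ∎

In this example two pieces suffice. Take $\lambda_1=\lambda_2=\frac12$, and $\vartheta=\vartheta'=\pm1/\sqrt2$ on the two pieces.

## 4. Application to Portfolio Optimization under Ambiguity

An investor holds the amount $u\in[-1,1]$ in a stock with volatility $\sigma_0>0$ and market price of risk $\vartheta$. The interest rate is $\rho$, and all parameters are constant. Wealth and utility satisfy
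$$\begin{aligned}dX&=(\rho X+\sigma_0\vartheta u)\,ds+\sigma_0u\,dW,\\-dY&=(-\delta Y-\varkappa|Z|)\,ds-Z\,dW,\qquad Y(T)=\phi(X(T)).\end{aligned}$$
Here $\varkappa>0$ measures ambiguity as in [4]. The function $\phi$ is Lipschitz, concave and strictly increasing, and it may have kinks.

Ambiguity is known to cause nonparticipation in the stock market [4, 27]. We show that $\bar u\equiv0$ is optimal if and only if $|\vartheta|\le\varkappa$, whatever the kinks of $\phi$. For this control $\bar Z\equiv0$, so the generator is never differentiable along the trajectory.

### 4.1. Maximum Principle Approach

Suppose that $\bar u\equiv0$ is optimal. Corollary 7(a) gives an ordinary linearization with $|f_z|\le\varkappa$, and $\Phi$ takes values in a compact subset of $(0,\infty)$. Condition (9) reads $k=-\vartheta p$. Thus
$$dp=-\rho p\,ds-\vartheta p\,dW,\qquad dq=-\delta q\,ds+f_zq\,dW.$$

Taking logarithms in $|p(T)|/q(T)=\Phi$ shows that the martingale $\int(\vartheta+f_z)\,dW$ is bounded. If $|\vartheta|>\varkappa$, its terminal bracket is at least $(|\vartheta|-\varkappa)^2(T-t)$. After a time change, a Brownian motion would then be bounded by a constant on a fixed interval, which is impossible. Hence $|\vartheta|\le\varkappa$.

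### 4.2. Dynamic Programming Approach

Conversely, let $|\vartheta|\le\varkappa$, so that $f\le-\delta y-\vartheta z$. BSDE comparison and Jensen's inequality under the risk-neutral measure give
$$Y(t)\le e^{-\delta(T-t)}\phi(xe^{\rho(T-t)}),$$
with equality for $u\equiv0$. So this control is optimal, and
$$V(s,x)=-e^{-\delta(T-s)}\phi(xe^{\rho(T-s)}).$$

### 4.3. Relationship

Let $|\vartheta|\le\varkappa$, and suppose that $\phi$ has a kink at $x_*=xe^{\rho(T-t)}$. Then $V(s,\cdot)$ has a convex kink at $\bar X(s)$ for every $s$, and its first-order superjet there is empty.

Theorem 6 is realized by $f_z=-\vartheta$ and any constant $\Phi\in[\phi'_+(x_*),\phi'_-(x_*)]$. Indeed, $k=-\vartheta p$ and
$$\frac{p(s)}{q(s)}=-e^{(\rho-\delta)(T-s)}\Phi\ \in\ -e^{(\rho-\delta)(T-s)}\,[\phi'_+(x_*),\phi'_-(x_*)]=\partial_x^\diamond V(s,\bar X(s)).$$

## 5. Concluding Remarks

For a closed convex control domain, the maximum principle and its first-order link with dynamic programming hold under (H1)–(H2) alone, provided that the adjoint equation may split the noise. Proposition 9 shows that this proviso is necessary in general, and Corollary 7 removes it in two cases.

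Two questions are not settled here. The first is whether the splitting can always be removed when the generator does not depend on $z$. The second is whether these adjoint processes can be chosen to satisfy a global maximum condition when the diffusion is controlled; in that case we have proved only the local condition (9).
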